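# NECESSARY AND SUFFICIENT CONDITIONS FOR THE (s, S) POLICY IN A DYNAMIC INVENTORY PROBLEM WITH A LUMP-SUM SHORTAGE PENALTY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Under an (s, S) policy an order is placed exactly when the stock is below $s$, and the order raises the stock to $S$. Dvoretzky, Kiefer and Wolfowitz [5] asked for which distribution functions $F$ of demand such a policy is optimal when every shortage costs the same fixed sum. They treated a single period. Their Theorem 3 says that an (s, S) policy is optimal for all values of the costs if and only if $F$ is concave on $[0,\infty)$. Their Theorem 2 gives the condition when only the penalty varies. We study these questions when unsold goods are carried forward, as in [2]. Demands are independent and identically distributed, delivery is immediate, unfilled demand is lost, and the discount factor $\alpha$ is less than one.

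For several periods the results known to us are sufficient conditions for optimality. Scarf [9] requires a convex loss. Veinott [11] allows a U-shaped loss, provided in effect that the final stock is bought back at its purchase price. Zheng [13] and Feinberg and Liang [6] treat U-shaped losses over an infinite horizon, and Schäl [10] gives conditions comprising those of Scarf and Veinott. For the lump-sum penalty, Aneja and Noori [1] asserted that a nonincreasing density suffices. Çetinkaya and Parlar [4] found a gap in the proof and supplied a convexity condition. Benkherouf and Sethi [3] treat log-concave densities over an infinite horizon. Rosling [8] determines when certain losses with backlogging are U-shaped; see also [7].

We obtain conditions which are necessary as well as sufficient for the optimality of the policy itself. Fix the discount factor and the costs per unit. Theorems 1 and 2 determine the $F$ for which an (s, S) policy is optimal for every ordering cost and every penalty, over the infinite horizon and over all finite horizons respectively. No density or moment is assumed, and no buy-back is needed. Theorem 3 shows that, for $0<\alpha<1$, an (s, S) policy is optimal for all costs and all horizons if and only if $1-\alpha F$ is log-convex. The concavity of [5] is the limiting case $\alpha=0$. At the other extreme, the condition holds for all $\alpha<1$ exactly when demand has a decreasing failure rate.

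Theorem 4 extends Theorem 2 of [5] to the infinite horizon, for the costs used in that paper and a fixed ordering cost. Its condition is necessary for every $\alpha<1$. We prove it sufficient when $\alpha\le 1/2$, or when the mean demand is finite and the ordering cost is large enough. Sufficiency in the remaining cases is left open, and we do not treat the dynamic form of Theorem 1 of [5].

## 2. Statement of the problems

Let $D\ge0$ be the demand in a period, $F(y)=P\{D\le y\}$, and $J(y)=\int_0^yF=E(y-D)^+$. Raising the stock from $x\ge 0$ to $y>x$ costs $K+b(y-x)$. The further expected loss in the period is

$$\ell(y)=cy+hJ(y)-p\,[y-J(y)]+A[1-F(y)].\tag{2.1}$$

Here $c$ is charged on each unit of starting stock, $h$ on each unit left over, and $A$ on the occurrence of a shortage. The number $p$ is the revenue from a unit sold. When $ED<\infty$ it may equally be regarded as a penalty per unit short. We assume throughout that

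$$A,K>0,\qquad b,c,h,p\ge0,\qquad c+h>0,\qquad 0\le\alpha<1 .$$

The least expected loss over $n$ periods is given by $V_0=0$ and

$$V_n(x)=\inf_{y\ge x}\big\{K\,1_{\{y>x\}}+b(y-x)+\ell(y)+\alpha EV_{n-1}((y-D)^+)\big\}.\tag{2.2}$$

For $n=\infty$ the same function stands on both sides. The problem of [5] is the case $n=1$, $b=h=p=0$.

Adapting a term of [5], we say that the *(s, S) assumption* holds for the horizon $n$ if, at each stage, the infimum in (2.2) is attained for all $x$ by an (s, S) rule. For finite $n$ the two numbers may depend on the stage. We consider four classes of distribution functions.

(a) For given $\alpha,b,c,h,p$, the class $C_\infty$ of $F$ for which the assumption holds for $n=\infty$ and all $A,K$.

(b) For given $\alpha,b,c,h,p$, the class $C_{\rm fin}$ of $F$ for which it holds for all finite $n$ and all $A,K$.

(c) For given $\alpha$, the class $C(\alpha)$ of $F$ for which it holds for all $n\le\infty$ and all values of the six costs.

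(d) For given $\alpha,c,K$ and $b=h=p=0$, the class $C(\alpha;c,K)$ of $F$ for which it holds for $n=\infty$ and all $A$.

Section 3 collects the tools, and Sections 4–7 take up these classes in turn. Section 8 puts the conditions in graphical form. Section 9 deals with goods that come in whole units.

## 3. Preliminary considerations

Put $a=b+c-p$, $\beta_1=h+p$, $\beta_\infty=h+p-\alpha b$, and

$$\lambda_1=a+\beta_1F,\qquad \lambda_\infty=a+\beta_\infty F,$$

$$L_1(y)=\int_0^y\lambda_1+A[1-F(y)],\qquad L(y)=\int_0^y\lambda_\infty+A[1-F(y)].$$

Following Veinott [11], write $w_n(x)=V_n(x)+bx$. Then $w_0(x)=bx$, and (2.2) becomes

$$G_n(y)=L(y)+\alpha Ew_{n-1}((y-D)^+),\qquad w_n(x)=\min\Big\{G_n(x),\ K+\min_{y\ge x}G_n(y)\Big\}.\tag{3.1}$$

In particular $G_1=L_1=L+\alpha bJ$. Adding a constant to $L$ changes no decision.

The function $L$ is right-continuous and lower semicontinuous, and it tends to $\infty$. By induction so does each $G_n$, with the same continuity properties, because $\min_{y\ge x}G_n(y)$ is then continuous in $x$. Thus the minima exist. For $u\le v$, (3.1) gives

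$$w_n(u)\le w_n(v)+K,\tag{3.2}$$

$$G_n(u)-G_n(v)\le L(u)-L(v)+\alpha K.\tag{3.3}$$

If $L\ge0$, comparison with the policy that orders up to $y$ in every period gives

$$L(y)\le G_n(y),\qquad K+G_n(y)\le\frac{K+L(y)}{1-\alpha}+\alpha^nby .\tag{3.4}$$

Choose $X$ and $\delta>0$ so that $\lambda_\infty\ge\delta$ on $[X,\infty)$ and $A[1-F(X)]\le(1-\alpha)K$. By (3.3) nothing need be ordered at a stock $x\ge X$, and no order need go beyond $X+K/\delta$. On every sufficiently long interval $[0,Y]$, therefore, (3.1) is a contraction of modulus $\alpha$ on functions satisfying (3.2). It follows that $w_n$ and $G_n$ converge locally uniformly to the unique locally bounded solution $w_\infty,G_\infty$ of the stationary equations. The limit is the same if we start from $w_0=0$. Relations (3.2)–(3.4) hold for $n=\infty$, with $\alpha^\infty=0$.

Let $\lambda=a+\beta F$ be either $\lambda_1$ or $\lambda_\infty$, and put $y_\lambda=\inf\{y\ge0:\lambda(y)>0\}$. Since $\lambda$ is monotone and has a positive limit, it is positive on $(y_\lambda,\infty)$. We call $F$ *$\lambda$-concave* if on $[y_\lambda,\infty)$ it is a concave function of

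$$\Lambda(y)=\int_{y_\lambda}^y\lambda .$$

Equivalently, $F$ has a density $f$ on $(y_\lambda,\infty)$ for which $f/\lambda$ is nonincreasing. For $\beta\ne0$ this says that $\beta^{-1}\log(a+\beta F)$ is concave on $(y_\lambda,\infty)$. For $\beta=0$ it says that $F$ is concave. No condition is placed on $F$ to the left of $y_\lambda$, and an atom at $y_\lambda$ is allowed.

Our proofs of sufficiency for problems (a)–(c) rest on a lemma which combines the inductions of Scarf and Veinott, in the spirit of [10]. It measures convexity on a changed scale. Let $0\le m_1\le m$. Let $\varphi$ be bounded, positive and log-concave on $(m_1,m)$ and zero elsewhere, and put $\Phi(y)=\int_{-\infty}^y\varphi$. Call a function *regular* if it is nonincreasing on $[0,m_1]$, a convex function of $\Phi$ on $[m_1,m]$, and nondecreasing on $[m,\infty)$.

**LEMMA.** *Let $w_0(x)=bx$ or $w_0=0$. If $L$ and $G_1$ are regular, then an (s, S) rule attains the minimum in (3.1) for every $n\le\infty$.*

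**PROOF.** For $m_1\le u<v\le m$ and $y\ge v$ put

$$\kappa(u,v,y)=\frac{\Phi(y)-\Phi(v)}{\Phi(v)-\Phi(u)} .$$

Consider the following properties of a function $G$.

(i) $G$ is nonincreasing on $[0,m_1]$.

(ii) $G(v)\le K+G(y)$ for $m\le v\le y$.

(iii) $\kappa(u,v,y)[G(v)-G(u)]\le K+G(y)-G(v)$ for $m_1\le u<v\le m$, $y\ge v$.

A regular function has these properties with $K$ replaced by $0$. For $y>m$, (iii) follows from the case $y=m$.

Suppose $G=G_n$ has the three properties, and let $O$ be the set of $v$ such that $G(v)>K+G(y)$ for some $y>v$. If $v\in O$, then $v<m$ by (ii). By (iii), $G(u)>G(v)$ for $m_1\le u<v$. Together with (i) this gives $G(u)\ge G(v)$ for all $u<v$, so that $[0,v]\subset O$. By right-continuity $O=[0,s)$ for some $s\ge0$. A minimum point $S$ of $G$ is not in $O$, so $S\ge s$ and the rule (s, S) is optimal.

Extend $w=w_n$ by $w(u)=w(0)$ for $u<0$. It equals $K+G(S)$ on $[0,s)$ and $G$ on $[s,\infty)$, and $G(s)\le K+G(S)$. Hence, with $r=\max(s,m_1)$, the function $w$ is nonincreasing on $(-\infty,r]$ and equal to $G$ on $[r,\infty)$.

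We claim that $w(\cdot-d)$ has the three properties for every $d\ge0$. Property (i) is clear, and (ii) follows from (3.2). For (iii) write $u',v',y'$ for $u-d,v-d,y-d$. If $w(v')\le w(u')$, then (3.2) suffices. Otherwise $v'>r$. Put $u''=\max(u',r)$, so that $m_1\le u''<v'\le m$ and $w(u'')\le w(u')$. Property (iii) of $G$ gives

$$K+w(y')-w(v')\ge\kappa(u'',v',y')\,[w(v')-w(u')].$$

Log-concavity gives $\varphi(t_1)\varphi(t_2-d)\ge\varphi(t_1-d)\varphi(t_2)$ for $t_1\le t_2$. Integrating over $t_1\in(u,v)$ and $t_2\in(v,y)$, we find

$$\kappa(u'',v',y')\ge\frac{\int_v^y\varphi(t-d)\,dt}{\int_u^v\varphi(t-d)\,dt}\ge\kappa(u,v,y).$$

This proves the claim.

The inequalities (i)–(iii) are linear in $G$ and $K$. Therefore $G_{n+1}=L+\alpha Ew(\cdot-D)$ satisfies them with $\alpha K$, and so with $K$. They hold for $G_1$, hence for all finite $n$, and they pass to the limit. ∎

## 4. Problem (a)

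**THEOREM 1.** *$F$ belongs to $C_\infty$ if and only if it is $\lambda_\infty$-concave. If it is not, there are $A$ and $K$ for which the (s, S) assumption fails for $n=\infty$ and for all sufficiently large finite $n$.*

**PROOF.** Write $\lambda=\lambda_\infty$. The function $L$ is nonincreasing on $[0,y_\lambda]$, and on $[y_\lambda,\infty)$ it differs by a constant from $\Lambda-AF$.

*Necessity.* Suppose $F$ is not $\lambda$-concave. Then there is a point $x>y_\lambda$ at which $F$, as a function of $\Lambda$ on $[y_\lambda,\infty)$, has no upper line of support. It follows that $F(x)<1$ and that $x$ minimizes $\Lambda-AF$ for no $A>0$. The difference

$$\min_{[y_\lambda,x]}(\Lambda-AF)-\min_{[x,\infty)}(\Lambda-AF)$$

is continuous in $A$. It is negative for $A<\Lambda(x)$, and it is positive for large $A$ because $F(x)<1$. Choose $A$ at which it vanishes. Then $L$ has absolute minimum points $S_1<x<S_2$. After adding a constant we have

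$$L\ge0,\qquad L(S_1)=L(S_2)=0<L(x).$$

Take $K<(1-\alpha)L(x)$. By (3.4), for $n=\infty$ and all large $n$,

$$K+G_n(S_2)\le\frac K{1-\alpha}+\alpha^nbS_2<L(x)\le G_n(x).$$

Thus every optimal policy orders at $x$. By (3.3), $G_n(S_1)<K+G_n(y)$ for all $y>S_1$. Thus no optimal policy orders at the smaller stock $S_1$, and the (s, S) assumption fails.

*Sufficiency.* If $F$ is $\lambda$-concave, $L$ is U-shaped. Apply the Lemma with $w_0=0$, taking $m_1=m$ to be a minimum point of $L$. This half of the theorem is the known argument of [11, 13, 6]. ∎

*Remark.* Concavity of $F$ is not enough. Let demand be uniform on $[0,1]$, let $h=p=0$ and $\alpha b>0$, and take $A=b+c-\alpha b/2$. Up to a constant, $L(y)=\alpha b\,y(1-y)/2$ on $[0,1]$, and $L$ increases afterwards. If $K<\alpha(1-\alpha)b/8$, the optimal infinite-horizon policy orders when the stock is $1/2$ but not when it is $0$.

## 5. Problem (b)

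Over a finite horizon the last period has loss $L_1$, whose minimum may lie to the left of that of $L$. Veinott's argument then does not apply, and Scarf's requires a convex loss. Nevertheless the two extreme horizons decide the matter.

**THEOREM 2.** *If $p\le b+c$, then $F$ belongs to $C_{\rm fin}$ if and only if it is $\lambda_\infty$-concave. If $p>b+c$, then $F$ belongs to $C_{\rm fin}$ if and only if it is $\lambda_1$-concave. In both cases $C_{\rm fin}\subset C_\infty$.*

**PROOF.** *Necessity.* By Theorem 1 every member of $C_{\rm fin}$ is $\lambda_\infty$-concave, and so belongs to $C_\infty$. The one-period problem is the problem with $\alpha=0$. Hence Theorem 1 also shows that every member is $\lambda_1$-concave.

*Sufficiency.* Let $\lambda_*=\lambda_\infty$ if $a\ge0$, and $\lambda_*=\lambda_1$ if $a<0$. By hypothesis $F$ is $\lambda_*$-concave. Put $y_*=y_{\lambda_1}$, which in both cases equals $y_{\lambda_*}$.

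Since $a(\beta_1-\beta_\infty)=\alpha ab$, the ratio $\lambda_1/\lambda_\infty$ is nondecreasing on $(y_*,\infty)$ when $a\ge0$, and $\lambda_\infty/\lambda_1$ is nondecreasing there when $a<0$. In either case both functions

$$\frac{L'}{\lambda_*}=\frac{\lambda_\infty}{\lambda_*}-A\frac f{\lambda_*},\qquad \frac{L_1'}{\lambda_*}=\frac{\lambda_1}{\lambda_*}-A\frac f{\lambda_*}\tag{5.1}$$

are nondecreasing on $(y_*,\infty)$. On $[0,y_*)$ we have $\lambda_\infty\le\lambda_1\le0$, so $L$ and $L_1$ are nonincreasing on $[0,y_*]$. Thus both are U-shaped. Let $m$ and $m_1$ be their largest minimum points. Since $L_1-L$ is nondecreasing, $y_*\le m_1\le m$.

It remains to find a weight $\varphi$ for which $L$ and $L_1=G_1$ are regular.

Suppose first that $\beta_\infty\ge0$. This is always so when $a<0$, since $a+\beta_\infty>0$. The coefficient of $F$ in $\lambda_*$ is then nonnegative, so the $\lambda_*$-concavity of $F$ makes $\lambda_*$ log-concave on $(y_*,\infty)$. Take $\varphi=\lambda_*$ on $(m_1,m)$. By (5.1), $L$ and $L_1$ are convex functions of $\Phi$ on $[m_1,m]$.

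Suppose next that $\beta_\infty<0$. Then $a>0$, and $\lambda_*=\lambda_\infty$ is positive and nonincreasing. Hence $f=(f/\lambda_\infty)\lambda_\infty$ is nonincreasing, and $L_1'=\lambda_1-Af$ is nondecreasing. On $(0,m)$,

$$-L'=\lambda_\infty\Big(A\frac f{\lambda_\infty}-1\Big)$$

is a product of two nonnegative nonincreasing functions. So $L$ and $L_1$ are convex on $[m_1,m]$, and we take $\varphi=1$ there.

In both cases the Lemma applies with $w_0(x)=bx$. ∎

*Remark 1.* When $p\ge b+c$ the condition is that $\log(F-q)$ be concave on the set where $F>q$, with

$$q=\frac{p-b-c}{h+p}.$$

Since $F/(F-q)$ is nonincreasing there, the condition holds whenever $\log F$ is concave. This covers all gamma, Weibull and lognormal demands, for every horizon and without salvage value. When the density has an increasing part, the loss fails to be convex for large $A$.

*Remark 2.* Theorem 2 decides the assertion of [1] in the present model. All concave $F$ belong to $C_{\rm fin}$ if and only if $h+p\ge\alpha b$. Indeed, in that case $\lambda_1$ and $\lambda_\infty$ are nondecreasing, so a nonincreasing $f$ satisfies both conditions. Otherwise $f/\lambda_\infty$ is strictly increasing on $(0,1)$ for the uniform distribution.

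## 6. Problem (c)

**THEOREM 3.** *Let $0<\alpha<1$. Then $F$ belongs to $C(\alpha)$ if and only if $1-\alpha F$ is log-convex on $[0,\infty)$. The condition remains necessary if the (s, S) assumption is required only for $n=\infty$ and $h=p=0$. Moreover, $F$ belongs to every $C(\alpha)$, $0<\alpha<1$, if and only if $1-F$ is log-convex on $[0,\infty)$.*

**PROOF.** *Necessity.* For $h=p=0$ we have

$$\lambda_\infty=(b+c)(1-\rho F),\qquad \rho=\frac{\alpha b}{b+c}.$$

As $b$ and $c$ vary, $\rho$ takes every value in $(0,\alpha)$. By Theorem 1, $1-\rho F$ is log-convex for all these values. Let $\rho$ tend to $\alpha$.

*Sufficiency.* The hypothesis says that $F$ has a density on $(0,\infty)$ with $f/(1-\alpha F)$ nonincreasing. The function $(1-\alpha F)/(a+\beta F)$ is nonincreasing on the set where its denominator is positive, provided $\alpha a+\beta\ge0$. Now

$$\alpha a+\beta_1\ge\alpha a+\beta_\infty=\alpha c+h+(1-\alpha)p\ge0 .$$

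Hence $F$ is both $\lambda_1$-concave and $\lambda_\infty$-concave, and Theorems 1 and 2 apply.

For the last statement, note that $1-F$ is the limit of $1-\alpha F$ as $\alpha\to1$, and that $1-\alpha F=(1-\alpha)+\alpha(1-F)$. Limits and sums of log-convex functions are log-convex. ∎

In the form "$f/(1-\alpha F)$ is nonincreasing" the result holds also for $\alpha=0$, where it gives Theorem 3 of [5]. If $b=h=p=0$, then $\lambda_1=\lambda_\infty=c$, and Theorems 1 and 2 show that concavity is the exact condition for every $\alpha<1$. It is the purchase price which makes the class smaller.

## 7. Problem (d)

In this section $b=h=p=0$ and $n=\infty$, so that $L(y)=cy+A[1-F(y)]$. We omit the subscript $\infty$. As in [2], we use the discounted renewal measure

$$U=\sum_{k\ge0}\alpha^kF^{*k}.$$

Its total mass is $1/(1-\alpha)$, and its mass at $0$ is at least $1$. For $t,v\ge0$ define

$$N(t,v)=\int_{[0,v]}[F(t+v-r)-F(t)]\,dU(r),\qquad I(v)=\int_{[0,v]}(v-r)\,dU(r),$$

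$$\omega(t)=\sup_{v\ge0}\frac{N(t,v)}{K+cI(v)}\le\frac{1-F(t)}{(1-\alpha)K}.\tag{7.1}$$

The number $1/\omega(t)$ is a critical value of the penalty, similar to the indices of Whittle [12].

**THEOREM 4.** *For every $\alpha<1$, each $F$ in $C(\alpha;c,K)$ satisfies*

$$F(t)-F(u)\ge c\,\omega(t)\,(t-u)\qquad(0\le u<t).\tag{7.2}$$

*Conversely, (7.2) implies that $F$ belongs to $C(\alpha;c,K)$, provided that*

$$\alpha c\int_0^\infty\omega(t)\,dt\le1-\alpha.\tag{7.3}$$

*In particular, (7.2) is necessary and sufficient if $\alpha\le1/2$, or if $ED<\infty$ and $K\ge\alpha c\,ED/(1-\alpha)^2$.*

**PROOF.** For $y\ge t$ put

$$\Psi(t,y)=\int_{[0,y-t]}[L(t)-L(y-r)]\,dU(r)=AN(t,y-t)-cI(y-t).$$

Then $A\omega(t)>1$ if and only if $\Psi(t,y)>K$ for some $y\ge t$.

*Necessity.* Fix $t>0$. We may suppose that $F(t)<1$, for otherwise $\omega(t)=0$. Put $\Delta(x)=G(x)-K-\min_{y\ge x}G(y)$ and

$$E_1=\{A:\Delta(x)\le0\text{ for all }x\ge t\},\qquad E_2=\{A:\Delta(x)\ge0\text{ for all }x<t\}.$$

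A change of $\varepsilon$ in $A$ changes $G$ by at most $\varepsilon/(1-\alpha)$, so both sets are closed in $(0,\infty)$. By the (s, S) assumption they cover $(0,\infty)$. By (3.3), $E_1$ contains every $A\le(1-\alpha)K$. If $1-F(y)<(1-\alpha)[1-F(t)]$, then (3.4) gives $K+G(y)<G(t)$ for large $A$, so $E_2$ is not empty either. By connectedness some $A$ lies in both sets. Fix this $A$.

No point of $[0,t)$ minimizes $G$, since $\Delta=-K$ at such a point. Hence $w=M$ on $[0,t)$, where $M=K+\min G$, and $w=G$ on $[t,\infty)$. Put $\gamma=(1-\alpha)M$ and $z=M-w$, with $z=0$ on the negative axis. Then $z\le K$ and $z(t)\ge0$.

For $u<t$ we have $G(u)=L(u)+\alpha M\ge M$, that is, $L(u)\ge\gamma$. For $y\ge t$ we have $z(y)=\gamma-L(y)+\alpha Ez(y-D)$, whence

$$z(y)=\int_{[0,y-t]}[\gamma-L(y-r)]\,dU(r).$$

Taking $y=t$ shows that $L(t)\le\gamma$. Therefore $\Psi(t,y)\le z(y)\le K$, so that $A\omega(t)\le1$. Also $L(u)\ge L(t)$ for $u<t$, and thus

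$$F(t)-F(u)\ge \frac{c(t-u)}{A}\ge c\,\omega(t)(t-u).$$

*Sufficiency.* For any $A$, condition (7.2) gives

$$A\omega(t)\ge1\quad\Longrightarrow\quad L(u)\ge L(t)\ \text{ for all }u<t.\tag{7.4}$$

We construct a solution of the stationary equations and verify it, a method used in [13]. The main point is Step 3, which shows that the condition (7.2) on the left of each point also excludes unwanted orders on the right.

*Step 1: $\omega$ is nonincreasing.* Let $u<t$, and let $A$ be any number with $A\omega(t)>1$. We show that $A\omega(u)>1$. Choose $y$ with $\Psi(t,y)>K$, and let $\Gamma=\sup_{[u,t]}L$. For $r\in[u,t]$, (7.4) gives $L(r)\ge L(t)$, and so

$$\Psi(r,y)\ge\Psi(t,y)-\frac{\Gamma-L(r)}{1-\alpha}.$$

If $L(u)=\Gamma$ we are done. Otherwise there is $r\in(u,t]$ with $L(r)>L(u)$ and $\Psi(r,y)>K$, which contradicts (7.4) at $r$.

Summing (7.2) over fine partitions now gives, as an inequality between measures on $(0,\infty)$,

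$$dF(t)\ge c\,\omega(t)\,dt.\tag{7.5}$$

In particular $c\int_0^\infty\omega\le1$, so (7.3) holds when $\alpha\le1/2$. By (7.1) it also holds when $K\ge\alpha c\,ED/(1-\alpha)^2$.

*Step 2: the candidate.* Fix $A$, and put $s=\inf\{t\ge 0:A\omega(t)\le1\}$. This is finite by (7.1). Since $N(\cdot,v)$ is right-continuous, $A\omega(s)\le1$. If $s=0$ put $\gamma=L(0)$. If $s>0$ put

$$\gamma=\inf_{y\ge s}\frac{K+\int_{[0,y-s]}L(y-r)\,dU(r)}{U([0,y-s])}.$$

Since $\Psi(s,\cdot)\le K$, in both cases $\gamma\ge L(s)$. Define $z(y)=0$ for $y<s$ and

$$z(y)=\int_{[0,y-s]}[\gamma-L(y-r)]\,dU(r)\qquad(y\ge s).$$

Then $z(0)=0$ and $z\le K$. The function $z$ is right-continuous, has only upward jumps, and tends to $-\infty$. If $s>0$, its supremum is $K$, and this is attained at some $S\ge s$. If $s=0$, put $S=0$.

We claim that $L\ge\gamma$ on $[0,s)$. By (7.4), $L$ is nonincreasing there, so it is enough to exclude $L(s-0)<\gamma$. In that event take $u<s$ close to $s$ and put $\varepsilon=L(u)-L(s-0)$. For $u\le y<s$ we have $\Psi(u,y)\le\varepsilon/(1-\alpha)$. For $y\ge s$,

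$$\Psi(u,y)\le z(y)-[\gamma-L(u)]+\frac{\varepsilon}{1-\alpha}.$$

Both bounds are less than $K$ when $u$ is close enough to $s$. This contradicts $A\omega(u)>1$.

*Step 3: $z(y)-z(x)\le K$ whenever $s\le x<y$.* Suppose this fails for some pair. Then $z(x)<0$. Given $\eta>0$, we may move $x$ to the left, without increasing $z(x)$, so that

$$z(x)\le z(u)+\eta\quad\text{for all }u\le x.\tag{7.6}$$

The new point still satisfies $x\ge s$, since $z(x)<0$. Put

$$v=y-x,\qquad B=K+cI(v),\qquad\theta=A\omega(x)\le1 .$$

For $r\ge s$ we have $z(r)=\gamma-L(r)+\alpha\int F(r-u)\,dz(u)$. Hence the function $\zeta(\xi)=z(x+\xi)-z(x)$, $\xi\ge0$, satisfies the renewal equation $\zeta=g+\alpha\,\zeta*dF$, where

$$g(\xi)=A[F(x+\xi)-F(x)]-c\xi+\alpha\int_{[s,x]}[F(x-u+\xi)-F(x-u)]\,dz(u).$$

Its solution is $\zeta=g*dU$, that is,

$$z(y)-z(x)=AN(x,v)-cI(v)+\alpha\int_{[s,x]}N(x-u,v)\,dz(u).\tag{7.7}$$

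We need two estimates for $dz$. First, $dz$ is the convolution of $dU$ with the measure

$$[\gamma-L(s)]\,\delta_s+(A\,dF-c\,dt)\,1_{(s,\infty)} .$$

By (7.5) and Step 1, this measure is at least $-c(1-\theta)\,dt$ on $(-\infty,x]$. Consequently

$$dz(u)\ge-\frac{c(1-\theta)}{1-\alpha}\,du\quad\text{on }(-\infty,x].\tag{7.8}$$

Secondly, for $0<\tau<\omega(0)$ the set $\{u\le x:\omega(x-u)>\tau\}$ is a bounded interval ending at $x$. Its $dz$-measure is at most $\eta$ by (7.6). Integrating over $\tau$ gives

$$\int_{[s,x]}\omega(x-u)\,dz(u)\le\eta\,\omega(0).\tag{7.9}$$

Now $0\le N(t,v)\le B\omega(t)$ for all $t$. Write $N=B\omega-(B\omega-N)$, and apply (7.9) to the first term and (7.8) to the second. With (7.3) this yields

$$\alpha\int_{[s,x]}N(x-u,v)\,dz(u)\le\alpha B\eta\,\omega(0)+B(1-\theta)\frac{\alpha c}{1-\alpha}\int_0^\infty\omega\le\alpha B\eta\,\omega(0)+(1-\theta)B .$$

Since $AN(x,v)\le\theta B$, equation (7.7) gives

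$$z(y)-z(x)\le K+\alpha B\eta\,\omega(0).$$

Here $B\le K+cI(y)$, and the left side is at least its value for the original pair. Letting $\eta\to0$ produces a contradiction.

*Step 4: verification.* Put $M=\gamma/(1-\alpha)$, $w=M-z$, and $G(y)=L(y)+\alpha Ew((y-D)^+)$. Because $z(0)=0$, we have $z((y-D)^+)=z(y-D)$. Thus $G=w$ on $[s,\infty)$, and by Step 3 it is optimal not to order there. If $s>0$, then $G=L+\alpha M\ge M$ on $[0,s)$ by Step 2, while $K+\min G=K+G(S)=M$. So on $[0,s)$ it is optimal to order up to $S$, at the cost $M=w$. Hence $w$ solves the stationary form of (3.1), and the rule (s, S) attains the minimum. By uniqueness $w=w_\infty$. ∎

*Remark.* The class contains many distributions that are not concave. Let $F(d)=1$ and $dF\ge\delta\,dt$ on $[0,d]$, the remaining mass being placed arbitrarily in $[0,d]$. By (7.1), conditions (7.2) and (7.3) both hold as soon as

$$K\ge\max\Big\{\frac{c}{(1-\alpha)\delta},\ \frac{\alpha c\,ED}{(1-\alpha)^2}\Big\}.$$

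## 8. Geometric formulations

The conditions can be read from graphs, and none requires the solution of (2.2).

For Theorems 1 and 2, plot the points $(\Lambda(y),F(y))$, $y\ge y_\lambda$, with the appropriate $\lambda$. The curve must be concave. If it is not, a line which touches it from above on both sides of a hollow has slope $1/A$ for a penalty $A$ at which the (s, S) assumption fails for small $K$.

For Theorem 3, plot $1-\alpha F$ on semilogarithmic paper. The curve must be convex.

For Theorem 4, fix $t$ and plot the points $(I(v),N(t,v))$, $v\ge0$. The lowest line from $(-K/c,0)$ that lies on or above these points has slope $c\,\omega(t)$. Draw the parallel line through $(t,F(t))$. Condition (7.2) says that, to the left of $t$, the graph of $F$ does not rise above this line. When $\alpha=0$ the plotted curve is a translate of the graph of $F$ to the right of $t$, and we recover the class described by Theorem 2 of [5].

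## 9. The discrete case

Suppose that demands, stocks and orders are integers, and write $\pi_k=P\{D=k\}$. Call $F$ $\lambda$-concave if $\pi_{k+1}/\lambda(k)$ is nonincreasing over the integers $k\ge0$ for which $\lambda(k)>0$.

**THEOREM 5.** *With this definition, Theorems 1 and 2 hold for integer-valued goods. For given $\alpha\in[0,1)$, the (s, S) assumption holds for all costs and all horizons if and only if the sequence*

$$\frac{\pi_{k+1}}{1-\alpha F(k)},\qquad k=0,1,2,\dots,$$

*is nonincreasing.*

**PROOF.** We have $L(k+1)-L(k)=\lambda_\infty(k)-A\pi_{k+1}$, and similarly for $L_1$. Replace derivatives by differences and $f(k)$ by $\pi_{k+1}$, and put

$$\Lambda(k)=\sum_{y_\lambda\le j<k}\lambda(j),\qquad \Phi(k)=\sum_{j<k}\varphi(j),$$

with $\varphi$ supported on $m_1\le j<m$. The definition above then says that $F$ is a concave function of $\Lambda$. The one step in Sections 3–6 that needs a new argument is the log-concavity of $\lambda=a+\beta F$ for $\beta\ge0$. It follows from

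$$\frac{\lambda(k+1)}{\lambda(k)}=1+\beta\,\frac{\pi_{k+1}}{\lambda(k)},$$

whose right side is nonincreasing. The remaining steps hold with sums in place of integrals. ∎

For $\alpha=0$ the last condition of Theorem 5 is that of Theorem 4 of [5].
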